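\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Isp}{I_{\mathrm{sp}}}
\begin{document}
\title{Large and moderate deviations for higher order sensitivities of deep Gaussian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how unlikely it is that an input derivative of order $k\geq2$ of a Gaussian neural network of width $n$ is large. For any depth $L$ and any nondegenerate finite set of inputs, deviations are Gaussian up to size $n^{1/(2k)}$. From there up to size $n^{k/2}$ they have tail exponent $2/(k+1)$, whatever the depth. We also obtain the large deviation principle at both critical sizes. For a single input we treat all larger sizes as well, and the exponent becomes $2/(kL+1)$. In these two non-Gaussian ranges the rate functions of the tangential Hessian are Schatten quasi-norms. In the first of them a large directional derivative is caused by exactly one neuron, whose layer we identify.
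\end{abstract}

\section{Introduction}

A neural network with random parameters is both the starting point of training and the prior of Bayesian deep learning. Its derivatives with respect to the input, called sensitivities, measure how irregular this random function is. Those of order two and higher enter the loss, for instance, when a network is used to solve a differential equation. Their typical size is well understood. In this paper we ask how unlikely it is that they are very large, and which neurons are responsible when they are.

Given a depth $L\geq1$, integers $n_0,\ldots,n_L\geq1$, $n_{L+1}=1$, and an activation function $\sigma$, we set, for $x\in\R^{n_0}$ and $1\leq\ell\leq L$,
\begin{equation}\label{eq:model}
\begin{aligned}
Z_i^{(1)}(x)&=b_i^{(1)}+\sum_{j=1}^{n_0}W_{ij}^{(1)}x_j&&(i\leq n_1),\\
Z_i^{(\ell+1)}(x)&=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W_{ij}^{(\ell+1)}\sigma(Z_j^{(\ell)}(x))&&(i\leq n_{\ell+1}).
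\end{aligned}
\end{equation}
The output is $Z:=Z_1^{(L+1)}$. The parameters are independent centered Gaussian variables. Every bias has variance $C_b\geq0$, and $W_{ij}^{(\ell+1)}$ has variance $C_W/n_\ell>0$ for $0\leq\ell\leq L$. We keep $L$ and $n_0$ fixed, and we assume that, as $n\to\infty$,
$$n_\ell/n\to\gamma_\ell\in(0,\infty)\qquad(\ell=1,\ldots,L).$$

In this limit $Z$ converges to a Gaussian field \cite{Neal,Hanin}, together with its derivatives \cite{FHMNP}. Macci, Pacchiarotti and Torrisi \cite{MPT} proved, for bounded continuous $\sigma$ and finitely many inputs, a large deviation principle (LDP) with speed $n$ for $Z/\sqrt n$, and Gaussian moderate deviations at all smaller scales. Unbounded activations and functional versions are studied in \cite{Vogel,ABH,MPPTT}, and Bayesian applications in \cite{PTZ}. The LDP of \cite{MPPTT} holds in the uniform topology, in which derivatives are not continuous functionals. Large deviations of the response to finite perturbations are computed by path integral methods in \cite{LiSaad}. For higher derivatives, \cite{Singh} studies the infinite width limit at large depth, and \cite{DFZ} gives high probability upper bounds for tanh networks.

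The work closest to ours is Section 5 of \cite{MPT}, where Cram\'er's theorem is applied to first derivatives of networks with $L=1$. Its authors point out that the required exponential moments are lost for higher derivatives, and they suggest that a simplified model, such as $C_b=0$, might avoid the difficulty. We know of no LDP for derivatives of order $k\geq2$ of a deep network.

We keep the model and change the speed. For one input $x$, one direction $\omega$ and, say, $C_b>0$, our results give
\begin{equation}\label{eq:tails}
-\log\PP\big(|\partial_\omega^kZ(x)|\geq y_n\big)\sim
\begin{cases}
c_1\,y_n^2&\text{if }1\ll y_n\ll n^{1/(2k)},\\
c_2\,n\,(y_n/n^{k/2})^{2/(k+1)}&\text{if }n^{1/(2k)}\ll y_n\ll n^{k/2},\\
c_3\,n\,(y_n/n^{k/2})^{2/(kL+1)}&\text{if }y_n\gg n^{k/2},
\end{cases}
\end{equation}
with explicit constants $c_1,c_2,c_3\in(0,\infty)$. More precisely, we prove the following.
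\begin{itemize}
\item The tensors $\nabla^kZ$ at finitely many inputs satisfy joint LDPs in the first two ranges of \eqref{eq:tails} and at both critical sizes (Theorems \ref{th:MD} and \ref{th:LD}). For one input, $\nabla^kZ$ also satisfies an LDP in the third range (Theorem \ref{th:VLD}).
\item At size $n^{1/(2k)}$ there is a first order transition with an explicit threshold. For the Hessian restricted to $x^\perp$, the rate functions in the second and third ranges are multiples of $\sum_j|\nu_j|^{2/3}$ and $\sum_j|\nu_j|^{2/(2L+1)}$, where the $\nu_j$ are the eigenvalues (Propositions \ref{prop:direction} and \ref{prop:Hessian}).
\item Given the rare event in the second range, exactly one neuron is abnormally steep, provided that no two layers tie. In the stationary case it lies in the first hidden layer in the ordered phase, and in the last one in the chaotic phase (Proposition \ref{prop:neuron} and Remark \ref{rem:chaos}).
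\end{itemize}

When $L=1$, the variable $\partial_\omega^kZ(x)$ is a sum of independent terms with stretched exponential tails. The passage from Gaussian behavior to one big term for such sums goes back to Nagaev \cite{Nagaev}; see also \cite{BKLP}. We borrow from that theory the splitting into small and big terms. The layer by layer scheme, based on \cite{Chaganty}, is that of \cite{MPT}. It is also known that tails at fixed width become heavier with depth \cite{VVMA}, and that Schatten quasi-norms arise as representation costs of deep linear networks \cite{DKS}. The difficulty in our setting is that the derivatives of all orders up to $k$ feed one another through the layers, each with its own tail. We handle this by a rescaling, depending on the speed, under which a single one-layer LDP covers the speeds from $n^{1/k}$ to $n$.

Section \ref{sec:main} contains the hypotheses and the main theorems, and Section \ref{sec:proofs} their proofs. In Section \ref{sec:explicit} we compute the rate functions for a single input. In Section \ref{sec:neuron} we describe the network conditioned on a rare event.

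\section{Main results: statements and remarks}\label{sec:main}

We fix an integer $k\geq2$ and a finite family of inputs $(x_\alpha)_{\alpha\in A}$. The next two conditions are in force throughout the paper.

\begin{condition}\label{cond:sigma}
The function $\sigma$ is of class $C^k$ and not affine, and its level sets have Lebesgue measure zero. At $\pm\infty$ the derivative $\sigma'$ has finite limits, and $\sigma^{(r)}$ tends to $0$ for $2\leq r\leq k$.
\end{condition}

\begin{condition}\label{cond:inputs}
For every nonzero $c\in\R^A$ we have $\sum_\alpha c_\alpha\sigma(Z_1^{(1)}(x_\alpha))\neq0$ almost surely.
\end{condition}

Condition \ref{cond:sigma} holds for tanh, sigmoid, erf, softplus, swish and GELU. We extend $\sigma',\ldots,\sigma^{(k)}$ to $[-\infty,\infty]$ by continuity. For a single input $x$, Condition \ref{cond:inputs} means that $C_b>0$ or $x\neq0$. For real analytic $\sigma$ it holds whenever the vectors $(\sqrt{C_b},x_\alpha)$ are nonzero and pairwise non-proportional, hence for all distinct inputs if $C_b>0$. Indeed, non-polynomial ridge functions with distinct directions are linearly independent, and a nonzero analytic function vanishes only on a null set.

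Let $\X_j$ be the Euclidean space of families, indexed by $A$, of symmetric $j$-tensors on $\R^{n_0}$; thus $\X_0=\R^A$. Put $\X:=\X_0\oplus\cdots\oplus\X_k$. The \emph{jet} of a function $f$ is $(f,\nabla f,\ldots,\nabla^kf)\in\X$, where each entry is evaluated at all the inputs. The jet of the constant $1$ is denoted by $\one$. Products and scalar functions act separately for each $\alpha$. We write $|\cdot|$ for the Euclidean norm of any array.

By Fa\`a di Bruno's formula, if $f$ has jet $X=(X_0,\ldots,X_k)$, then $\sigma\circ f$ has jet $\Sigma(X):=\Phi_1(X)+\cdots+\Phi_k(X)$, where
\begin{align*}
\Phi_1(X)&:=\big(\sigma(X_0),\sigma'(X_0)X_1,\ldots,\sigma'(X_0)X_k\big),\\
\Phi_r(X)&:=\sigma^{(r)}(X_0)B_r(X)\qquad(r\geq2).
\end{align*}
Here the $j$-th component of $B_r(X)$ is the sum, over all partitions $\pi$ of $\{1,\ldots,j\}$ into $r$ blocks, of the symmetrization of $\bigotimes_{b\in\pi}X_{|b|}$. So $B_r$ is a homogeneous polynomial map of degree $r$ which involves neither $X_0$ nor $X_k$, and $B_k(X)=(0,\ldots,0,X_1^{\otimes k})$.

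For a positive semidefinite operator $g$ we put $\|\xi\|_g:=\min\{|\zeta|:g^{1/2}\zeta=\xi\}$, with $\min\emptyset=\infty$. If $g$ acts on $\X$, its block on $\X_j$ is denoted by $g_{jj}$. Let $\widehat g^{(0)}$ be the covariance of the jet of $Z_1^{(1)}$. For $1\leq\ell\leq L$ let $X^{(\ell)}\sim\mathcal N(0,\widehat g^{(\ell-1)})$ and
\begin{align*}
\widehat g^{(\ell)}&:=C_b\one\one^\top+C_W\E\big[\Sigma(X^{(\ell)})\Sigma(X^{(\ell)})^\top\big],\\
\chi_\ell&:=C_W\E\big[\sigma'(X_0^{(\ell)})\sigma'(X_0^{(\ell)})^\top\big]\in\R^{A\times A}.
\end{align*}
Then $V:=\widehat g^{(L)}_{kk}$ is the covariance of $\nabla^kZ$ in the Gaussian limit. Let $P_\ell$ be the entrywise product of $\chi_{\ell+1},\ldots,\chi_L$; all the entries of $P_L$ equal $1$.

\begin{definition}
Let $h$ be positive semidefinite on $\X$. An \emph{$h$-spike} is a pair $(u,\xi)\in[-\infty,\infty]^A\times\operatorname{Im}h$ such that $u$ lies in the closure of $\operatorname{Im}h_{00}$ in $[-\infty,\infty]^A$, and $u_\alpha=\pm\infty$ whenever $\pm\xi_{0,\alpha}>0$.
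\end{definition}

At speed $v_n$, a spike describes a neuron whose rescaled jet is close to $\sqrt{v_n}\,\xi$ and whose values at the inputs are close to $u$. Let $\mathcal A\subset\X_k$ be the compact set of all elements
\begin{equation}\label{eq:atom}
\sqrt{C_W/\gamma_\ell}\;a\,\sigma^{(k)}(u)\,\xi_1^{\otimes k},
\end{equation}
where $1\leq\ell\leq L$, $(u,\xi)$ is a $\widehat g^{(\ell-1)}$-spike, $a\in\R^A$, and the \emph{cost} $\frac12\|a\|_{P_\ell}^2+\frac12\|\xi\|^2_{\widehat g^{(\ell-1)}}$ is at most $1$. We define, using finite sums,
$$\Isp(z):=\inf\Big\{\sum_ic_i:\ z=\sum_ic_i^{(k+1)/2}z^i,\ c_i\geq0,\ z^i\in\mathcal A\Big\}.$$

\begin{theorem}[Moderate deviations]\label{th:MD}
Let $v_n\to\infty$ and $v_n/n\to0$. The following LDPs hold on $\X_k$, with speed $v_n$ and good rate functions.
\begin{enumerate}
\item[(i)] If $v_n/n^{1/k}\to0$, then $\nabla^kZ/\sqrt{v_n}$ has rate function $\frac12\|z\|_V^2$.
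\item[(ii)] If $v_n=n^{1/k}$, then $\nabla^kZ/\sqrt{v_n}$ has rate function
$$\min_{z'\in\X_k}\big\{\tfrac12\|z-z'\|_V^2+\Isp(z')\big\}.$$
\item[(iii)] If $v_n/n^{1/k}\to\infty$, then $\sqrt n\,\nabla^kZ/v_n^{(k+1)/2}$ has rate function $\Isp$.
\end{enumerate}
\end{theorem}

At speed $n$ the ordinary neurons also deviate, and every term of Fa\`a di Bruno's formula matters for a spike. Let $\kappa^*(\cdot\,;h)$ be the Legendre transform, on symmetric operators, of
$$\kappa(\eta;h):=\log\E\exp\langle\Phi_1(X),\eta\,\Phi_1(X)\rangle,\qquad X\sim\mathcal N(0,h),$$
and put
\begin{equation}\label{eq:psi}
K_\ell(y;h):=\gamma_\ell\kappa^*(y;h),\qquad\psi(u,\xi):=\sigma'(u)\xi+\sum_{r=2}^k\sigma^{(r)}(u)B_r(\xi).
\end{equation}
Let $J_\ell(\cdot|h)$ be the lower semicontinuous envelope of
\begin{equation}\label{eq:J}
g\mapsto\inf\Big\{K_\ell(y;h)+\frac12\sum_i\|\xi^i\|_h^2:\ g=C_b\one\one^\top+C_Wy+\frac{C_W}{\gamma_\ell}\sum_i\psi^i(\psi^i)^\top\Big\}.
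\end{equation}
The infimum runs over $y$ and over finite families of $h$-spikes $(u^i,\xi^i)$, and $\psi^i:=\psi(u^i,\xi^i)$.

\begin{theorem}[Large deviations]\label{th:LD}
The sequence
$$\big(n^{-1/2}Z,\ n^{-1/2}\nabla Z,\ n^{-1}\nabla^2Z,\ \ldots,\ n^{-k/2}\nabla^kZ\big)$$
satisfies the LDP on $\X$ with speed $n$ and good rate function
$$I(z):=\inf\Big\{\sum_{\ell=1}^LJ_\ell(g^{(\ell)}|g^{(\ell-1)})+\frac12\|z\|^2_{g^{(L)}}:\ g^{(0)}=\widehat g^{(0)},\ g^{(1)},\ldots,g^{(L)}\succeq0\Big\}.$$
\end{theorem}

For a single input, let $S_\ell\in\R^{n_0\times n_0}$ be the conditional covariance of $X_1^{(\ell)}$ given $X_0^{(\ell)}$, and put
$$\theta_\infty:=\|\sigma^{(k)}\|_\infty\Big(\frac{C_W}{\gamma_L}\Big)^{1/2}\prod_{\ell=1}^{L-1}\Big(\frac{C_W\|\sigma'\|_\infty^2}{\gamma_\ell}\Big)^{k/2}.$$

\begin{theorem}[Speeds larger than the width]\label{th:VLD}
Let $|A|=1$, $v_n/n\to\infty$ and $t_n:=n^{k/2}(v_n/n)^{(kL+1)/2}$. Then $\nabla^kZ/t_n$ satisfies the LDP with speed $v_n$. Its rate function $I_\infty$ is good, and is the lower semicontinuous envelope of
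\begin{equation}\label{eq:Iinfty}
z\mapsto\inf\Big\{\frac12|a|^2+\frac12\sum_{\ell=1}^L|U_\ell|^2:\ z=\theta_\infty\sum_ia_iw_i^{\otimes k}\Big\}.
\end{equation}
Here $U_1,\ldots,U_L$ are matrices of arbitrary compatible sizes, the $w_i$ are the rows of $U_L\cdots U_1S_1^{1/2}$, and $a$ is a real vector.
\end{theorem}

\begin{remark}\label{rem:source}
The normalization used for first derivatives in \cite{MPT} is $1/\sqrt n$. For $\nabla^kZ/\sqrt n$, part (iii) of Theorem \ref{th:MD} applies with $v_n=n^{2/(k+1)}$. The case $C_b=0$ is discussed in Remark \ref{rem:nobias}.
\end{remark}

\begin{remark}
Projecting Theorem \ref{th:LD} on $\X_0\oplus\X_1$ gives an LDP with speed $n$ for $(Z,\nabla Z)/\sqrt n$ at every depth. Under our conditions this extends the LDP for shallow networks in Section 5 of \cite{MPT}. We do not treat several inputs when $v_n/n\to\infty$, nor periodic activations.
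\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

We write $v$ for $v_n$. The letter $C$ denotes constants which do not depend on $n$.

\subsection{Preliminaries on large deviations}

Our terminology is that of \cite{DZ}. We use the contraction principle, and Cram\'er's theorem for random vectors whose moment generating function is finite near the origin \cite[Theorem 4.2.1 and Corollary 6.1.6]{DZ}. We also need a variant of the results on mixtures in \cite{Chaganty,DinZab}, in which continuity is required only at points of finite rate.

\begin{lemma}\label{lem:chain}
Let the random vectors $H_n$ take values in a closed set $\Omega$ and satisfy the LDP with speed $v$ and good rate function $I$. Let $G_n$ be random vectors with conditional law $Q_n(\cdot|h)$ given $H_n=h$. Suppose that $Q_n(\cdot|h_n)$ satisfies the LDP with speed $v$ and good rate function $J(\cdot|h)$ whenever $h_n\to h$ in $\Omega$ and $I(h)<\infty$. Then $(H_n,G_n)$ satisfies the LDP with good rate function $I(h)+J(g|h)$.
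\end{lemma}

\begin{proof}
If $I(h)<\infty$ and $F$ is closed, then
\begin{equation}\label{eq:uniform}
\lim_{\varepsilon\to0}\limsup_n\frac1v\log\sup_{|h'-h|<\varepsilon}Q_n(F|h')\leq-\inf_FJ(\cdot|h).
\end{equation}
Otherwise a diagonal choice would give a sequence $h_n\to h$ violating the hypothesis. The corresponding lower bound for open sets holds for the same reason. Hence both the upper and the lower exponential rate of shrinking neighborhoods of $(h,g)$ tend to $I(h)+J(g|h)$. This is also true when $I(h)=\infty$. The weak LDP follows from \cite[Theorem 4.1.11]{DZ}. For exponential tightness, apply \eqref{eq:uniform} to complements of large balls and cover the compact set $\{I\leq M\}$ by finitely many of the resulting neighborhoods.
\end{proof}

\subsection{A rescaled representation}

We consider three cases:
$$\text{(I)}\ \ v=n^{1/k},\qquad\text{(II)}\ \ n^{1/k}\ll v\ll n,\qquad\text{(III)}\ \ v=n.$$
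Define $\lambda=\lambda_n$ by $\lambda^{k-1}=v^{k/2}/\sqrt n$. Then $\lambda=1$ in case (I) and $\lambda\to\infty$ in the other cases. For large $n$,
\begin{equation}\label{eq:key}
\lambda^{1-r}\,\frac{v^{r/2}}{\sqrt n}=\Big(\frac vn\Big)^{\frac{k-r}{2(k-1)}}\leq1\qquad(1\leq r\leq k).
\end{equation}
The \emph{rescaled jet} of $f$ is $(f,\nabla f,\lambda^{-1}\nabla^2f,\ldots,\lambda^{1-k}\nabla^kf)$. Put $\Sigma_n:=\sum_{r=1}^k\lambda^{1-r}\Phi_r$.

\begin{lemma}\label{lem:repr}
Let $X^{\ell,i}$ be the rescaled jet of $Z_i^{(\ell)}$. Put $G_n^{(0)}:=\widehat g^{(0)}$ and
$$G_n^{(\ell)}:=C_b\one\one^\top+\frac{C_W}{n_\ell}\sum_{i=1}^{n_\ell}\Sigma_n(X^{\ell,i})\Sigma_n(X^{\ell,i})^\top\qquad(1\leq\ell\leq L).$$
For $0\leq\ell\leq L$, given the first $\ell$ layers, the vectors $X^{\ell+1,i}$ are independent with law $\mathcal N(0,G_n^{(\ell)})$.
\end{lemma}

\begin{proof}
The first layer is affine, so its jets are not affected by the rescaling. If each $X_j$ with $j\geq1$ is multiplied by $\lambda^{j-1}$, then the $j$-th component of $\Phi_r(X)$ is multiplied by $\lambda^{j-r}$. Hence $\Sigma_n$ maps the rescaled jet of $f$ to that of $\sigma\circ f$. By \eqref{eq:model},
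$$X^{\ell+1,i}=b_i^{(\ell+1)}\one+\sum_jW_{ij}^{(\ell+1)}\Sigma_n(X^{\ell,j}),$$
and the claim follows.
\end{proof}

The maps $\Sigma_n$ converge locally uniformly to a limit $\Sigma_\infty$, which is $\Sigma$ in case (I) and $\Phi_1$ otherwise. Let $\bar y(h):=\E[\Sigma_\infty(X)\Sigma_\infty(X)^\top]$ for $X\sim\mathcal N(0,h)$. In case (III) we keep the definitions \eqref{eq:psi}. In cases (I) and (II) we replace them by
\begin{equation}\label{eq:psibis}
K_\ell(y;h):=\begin{cases}0&\text{if }y=\bar y(h),\\ \infty&\text{otherwise,}\end{cases}
\qquad\psi(u,\xi):=\sigma^{(k)}(u)B_k(\xi).
\end{equation}
In all cases $J_\ell(\cdot|h)$ denotes the envelope of \eqref{eq:J}.

\subsection{Large deviations of one layer}

In this subsection we fix $\ell$ and positive semidefinite operators $h_n\to h$ such that
\begin{equation}\label{eq:alt}
\text{either }h_n=h=\widehat g^{(0)}\text{ for all }n,\quad\text{or }h_{00}\text{ is invertible.}
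\end{equation}
We write $m=n_\ell$, $\gamma=\gamma_\ell$, $T_n=h_n^{1/2}$, $T=h^{1/2}$ and $K=K_\ell(\cdot\,;h)$. The rate function $K$ is good; in case (III) this is because $\Phi_1$ grows at most linearly. Let $N,N_1,N_2,\ldots$ be independent standard Gaussian vectors of $\X$, and put
$$F_n(N):=\Sigma_n(T_nN)\Sigma_n(T_nN)^\top,\qquad Y_{n,p}:=\frac1m\sum_{i=1}^{m-p}F_n(N_i).$$
Given $G_n^{(\ell-1)}=h_n$, the operator $G_n^{(\ell)}$ has the law of $G_n:=C_b\one\one^\top+C_WY_{n,0}$. By \eqref{eq:key}, for $\delta\leq1$,
\begin{equation}\label{eq:small}
\sqrt{v/n}\;|\Sigma_n(T_nN)-\Phi_1(T_nN)|\leq C\delta|N|\qquad\text{if }|N|\leq\delta\sqrt v.
\end{equation}
We first deal with the ordinary neurons, and then with the exceptional ones.

\begin{lemma}\label{lem:bulk}
Let $N^*:=\max_{i\leq m-p}|N_i|$.
\begin{enumerate}
\item[(a)] For every fixed $p\geq0$ and every open set $O$,
$$\liminf_n\frac1v\log\PP(Y_{n,p}\in O,\ N^*\leq\log n)\geq-\inf_OK.$$
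\item[(b)] For all $b\geq0$ and $\varepsilon>0$ there is $\delta>0$ such that, for every fixed $p\geq0$,
$$\limsup_n\frac1v\log\PP\big(\operatorname{dist}(Y_{n,p},\{K\leq b\})\geq\varepsilon,\ N^*\leq\delta\sqrt v\big)\leq-b.$$
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cases (I) and (II).} We have $|F_n(N)|\leq C(1+|N|)^{2k}$. So $Y_{n,p}\to\bar y:=\bar y(h)$ in probability by Chebyshev's inequality, and (a) follows.

For (b), choose finitely many symmetric operators $\eta$ such that $|y-\bar y|\geq\varepsilon$ implies $\langle\eta,y-\bar y\rangle\geq b$ for one of them. For each of them let $R:=\frac vm\langle\eta,F_n(N)\rangle$. On $\{|N|\leq\delta\sqrt v\}$, \eqref{eq:small} gives
$$|R|\leq C|\eta|(v/n+\delta^2)(1+|N|^2)\leq(1+|N|^2)/4$$
for $\delta$ small and $n$ large. Since $e^R\leq1+R+R^2e^{|R|}$, we obtain
$$\E\big[e^R;\,|N|\leq\delta\sqrt v\big]\leq1+\frac vm\big(\langle\eta,\bar y\rangle+o(1)\big)+O(v^2/m^2).$$
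As $v/m\to0$, the exponential Chebyshev inequality yields (b).

\emph{Case (III).} Let $y\in O$ with $K(y)<\infty$, let $O'$ be an open ball centered at $y$ with closure in $O$, and let $\tau>0$. By Cram\'er's theorem and monotone convergence, there are $m_0$ and $r_0$ such that
$$\PP\Big(\frac1{m_0}\sum_{i\leq m_0}\Phi_1(TN_i)\Phi_1(TN_i)^\top\in O',\ \max_{i\leq m_0}|N_i|\leq r_0\Big)\geq e^{-m_0(\kappa^*(y;h)+\tau)}.$$
Impose this event on $\lfloor(m-p)/m_0\rfloor$ disjoint groups of indices, and impose $|N_i|\leq r_0$ on the remaining ones. The set $O'$ is convex, and $\Sigma_n(T_n\,\cdot)\to\Phi_1(T\,\cdot)$ locally uniformly. Hence $Y_{n,p}\in O$ for large $n$, and (a) follows by letting $\tau\to0$.

For (b), let $Y'$ be defined as $Y_{n,p}$ with $\Phi_1$ in place of $\Sigma_n$. If $N^*\leq\delta\sqrt n$, then \eqref{eq:small} gives
$$|Y_{n,p}-Y'|\leq\frac{C\delta}m\sum_{i\leq m}(1+|N_i|^2).$$
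For small $\delta$ and large $n$, the right side exceeds $\varepsilon/2$ with probability at most $e^{-bn}$. It remains to bound the probability that $\operatorname{dist}(Y',\{K\leq b\})\geq\varepsilon/2$. If $h_n=h$, Cram\'er's theorem does this.

Otherwise $h_{00}$ is invertible. By Gaussian regression, a vector of law $\mathcal N(0,h_n)$ can be written as $(X_0,\beta_nX_0+\Gamma_nN')$, where $N'$ is standard Gaussian and independent of $X_0$, and the operators $\beta_n,\Gamma_n$ converge. Let $Q$ be the average of $1+|X_0|^2+|N'|^2$ over the sample. Choose $q$ with $\PP(Q>q)\leq e^{-bn}$ for large $n$, and work on $\{Q\leq q\}$. Replacing $\beta_n,\Gamma_n$ by their limits changes $Y'$ by $o(1)$, because $\sigma'$ is bounded. Replacing the covariance $(h_n)_{00}$ of $X_0$ by $h_{00}$ changes the joint density of the sample by a factor $e^{o(n)}$. We are thus reduced to a constant sequence $h_n=h$, with $\varepsilon/4$ in place of $\varepsilon/2$, and Cram\'er's theorem applies again.
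\end{proof}

\begin{lemma}\label{lem:spike}
\begin{enumerate}
\item[(a)] Let $\zeta_n\in\X$ satisfy $\zeta_n/\sqrt v\to\zeta$ and $(T_n\zeta_n)_0\to u\in[-\infty,\infty]^A$. Then $(u,T\zeta)$ is an $h$-spike, and $\Sigma_n(T_n\zeta_n)/\sqrt n\to\psi(u,T\zeta)$.
\item[(b)] Every $h$-spike $(u,\xi)$ arises in this way, with $T\zeta=\xi$ and $|\zeta|=\|\xi\|_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:alt}, for large $n$ the linear map $\zeta\mapsto(T_n\zeta)_0$ has range $\operatorname{Im}h_{00}$, and it has a right inverse $R_n$ on this range, bounded uniformly in $n$.

(a) Put $\xi=T\zeta$. The spike property follows from the statement on the range and from $(T_n\zeta_n)_0/\sqrt v\to\xi_0$. Since $\sigma(t)/t\to\sigma'(\pm\infty)$ as $t\to\pm\infty$, we have $\Phi_1(T_n\zeta_n)/\sqrt v\to\sigma'(u)\xi$. By homogeneity, $\Phi_r(T_n\zeta_n)/v^{r/2}\to\sigma^{(r)}(u)B_r(\xi)$ for $r\geq2$. The coefficient in \eqref{eq:key} equals $1$ if $r=k$ or $v=n$, and tends to $0$ otherwise. This gives the limit.

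(b) Let $\zeta$ be the solution of $T\zeta=\xi$ of least norm. Choose $u_n\in\operatorname{Im}h_{00}$ with $u_n\to u$, slowly enough that $|u_n|=o(\sqrt v)$. Set
$$\zeta_n:=\sqrt v\,\zeta+R_n\big(u_n+\sqrt v\,(T\zeta-T_n\zeta)_0\big).$$
Then $\zeta_n/\sqrt v\to\zeta$ and $(T_n\zeta_n)_0=\sqrt v\,\xi_0+u_n\to u$.
\end{proof}

\begin{proposition}\label{prop:layer}
Under \eqref{eq:alt}, $G_n$ satisfies the LDP with speed $v$ and good rate function $J:=J_\ell(\cdot|h)$. Moreover $g_{00}$ is invertible whenever $J(g)<\infty$.
\end{proposition}

\begin{proof}
The level sets of $J$ are bounded, since $K$ is good and $|\psi(u,\xi)|^2\leq C(\|\xi\|_h^2+\|\xi\|_h^{2k})$. So $J$ is good.

\emph{Lower bound.} Let $g$ belong to an open set $O$ and be represented as in \eqref{eq:J} by $y$ and $p$ spikes. Let $\zeta_n^1,\ldots,\zeta_n^p$ be given by Lemma \ref{lem:spike}(b). The probability that the last $p$ vectors $N_i$ lie within distance $1/v$ of these points is $\exp(-\frac v2\sum_i\|\xi^i\|_h^2+o(v))$. On this event their contribution to $Y_{n,0}$ tends uniformly to $\gamma^{-1}\sum_i\psi^i(\psi^i)^\top$, by Lemma \ref{lem:spike}(a). The other vectors are independent of them, and we apply Lemma \ref{lem:bulk}(a) to a small ball around $y$. This proves the lower bound with the function \eqref{eq:J}, which has the same infimum on $O$ as its envelope.

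\emph{Upper bound.} Let $F$ be closed, $0<M<\inf_FJ$ and $\tau\in(0,1)$. Choose $\varepsilon>0$ such that the distance between $F$ and $\{J\leq M\}$ exceeds $2C_W\varepsilon$. Divide $[0,M]$ into finitely many intervals $[s,s']$ of length at most $\tau$. Choose $\delta$ such that Lemma \ref{lem:bulk}(b) holds for all the values $b=M-s'$. Call an index $i$ \emph{big} if $|N_i|>\delta\sqrt v$, and let $\mathcal E:=\frac1{2v}\sum_{i\text{ big}}|N_i|^2$. For $s\geq0$ and large $n$,
\begin{multline}\label{eq:big}
\sum_{B\subset\{1,\ldots,m\}}\PP\Big(\text{all }i\in B\text{ are big},\ \sum_{i\in B}|N_i|^2\geq2vs\Big)\\
\leq e^{-(1-\tau)vs}\Big(1+\E\big[e^{(1-\tau)|N|^2/2};\,|N|>\delta\sqrt v\big]\Big)^m\leq2e^{-(1-\tau)vs}.
\end{multline}
Indeed the expectation is at most $Ce^{-\tau\delta^2v/4}$, and $v\geq n^{1/k}$. In particular $\PP(\mathcal E>M)\leq2e^{-(1-\tau)vM}$.

Suppose now that $\mathcal E\in[s,s']$. There are then at most $2M/\delta^2$ big indices. For all large $n$, their contribution to $Y_{n,0}$ is within $\varepsilon$ of $\gamma^{-1}\sum_i\psi^i(\psi^i)^\top$ for some spikes with $\frac12\sum_i\|\xi^i\|_h^2\leq s'$. This holds uniformly over the values of the big vectors: otherwise we could extract a convergent subsequence and contradict Lemma \ref{lem:spike}(a). If in addition $G_n\in F$, the contribution of the other indices must therefore be at distance at least $\varepsilon$ from $\{K\leq M-s'\}$.

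We sum over the set of big indices and use independence, \eqref{eq:big} and Lemma \ref{lem:bulk}(b). This gives
$$\limsup_n\frac1v\log\PP(G_n\in F,\ \mathcal E\in[s,s'])\leq-(1-\tau)s-(M-s')\leq-M+\tau(M+1).$$
The upper bound follows by letting $\tau\to0$ and $M\uparrow\inf_FJ$.

\emph{Invertibility.} Let $X\sim\mathcal N(0,h)$ and $c\in\X_0\setminus\{0\}$. Then $\langle c,\sigma(X_0)\rangle\neq0$ almost surely. In the first alternative of \eqref{eq:alt} this is Condition \ref{cond:inputs}. In the second it follows from Fubini's theorem, because $X_0$ has a density and the level sets of $\sigma$ are null. Hence $\bar y(h)_{00}$ is positive definite. In case (III), taking $\eta=-tcc^\top$ with $t\to\infty$ shows that $\kappa^*(y;h)=\infty$ if $\langle c,y_{00}c\rangle\leq0$. So $y_{00}$ is positive definite whenever $K(y)<\infty$. Finally, since $K$ is good, $J(g)<\infty$ implies that $g\succeq C_Wy$ for some such $y$.
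\end{proof}

\begin{remark}\label{rem:marks}
Section \ref{sec:neuron} needs a small extension. Let $\varphi$ be a linear form on $\X$, and let $\mathsf m_n\in\R^2$ consist of the two largest values of $|\varphi(T_nN_i)|/\sqrt v$, $i\leq m$. Then $(G_n,\mathsf m_n)$ satisfies the LDP with a good rate function. It is obtained by requiring in \eqref{eq:J} that the two largest values of $|\varphi(\xi^i)|$, completed by zeros, form the pair $\mathsf m$, and by taking the envelope in $(g,\mathsf m)$. The proof is the same. The ordinary neurons alter $\mathsf m_n$ by $O(\log n/\sqrt v)$ in the lower bound, and by $O(\delta)$ in the upper bound, where $\delta$ may be decreased at will.
\end{remark}

\subsection{Proof of Theorem \ref{th:LD}}

We argue in the three cases at once. Proposition \ref{prop:layer} applies to the first layer by the first alternative of \eqref{eq:alt}. By its last assertion, the second alternative holds for each later layer at every point of finite rate. By Lemmas \ref{lem:chain} and \ref{lem:repr} and induction, $(G_n^{(1)},\ldots,G_n^{(L)})$ satisfies the LDP with good rate function $\sum_\ell J_\ell(g^{(\ell)}|g^{(\ell-1)})$, where $g^{(0)}=\widehat g^{(0)}$.

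The rescaled jet of $Z$ can be represented as $(G_n^{(L)})^{1/2}N$ with an independent $N$, and $N/\sqrt v$ has rate function $|\zeta|^2/2$. By the contraction principle, the rescaled jet of $Z$ divided by $\sqrt v$ satisfies the LDP with good rate function
\begin{equation}\label{eq:general}
z\mapsto\inf_{g^{(1)},\ldots,g^{(L)}}\Big\{\sum_{\ell=1}^LJ_\ell(g^{(\ell)}|g^{(\ell-1)})+\frac12\|z\|^2_{g^{(L)}}\Big\}.
\end{equation}
In case (III) we have $\lambda=\sqrt n$, and this is Theorem \ref{th:LD}.\qed

\subsection{Proof of Theorem \ref{th:MD}}\label{sub:MD}

The last component of the vector just considered is $\sqrt n\,\nabla^kZ/v^{(k+1)/2}$, which equals $\nabla^kZ/\sqrt v$ in case (I). Its rate function is \eqref{eq:general} with $z\in\X_k$ and with $g^{(L)}_{kk}$ in the last term. We simplify it in cases (I) and (II).

Let $\bar g^{(0)}:=\widehat g^{(0)}$ and $\bar g^{(\ell)}:=C_b\one\one^\top+C_W\bar y(\bar g^{(\ell-1)})$. In case (I) we have $\bar g^{(\ell)}=\widehat g^{(\ell)}$. In case (II) these two operators have the same block on $\X_0\oplus\X_1$, and the other blocks of $\bar g^{(\ell)}$ vanish. Thus $\bar V:=\bar g^{(L)}_{kk}$ equals $V$ in case (I) and $0$ in case (II).

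Let $h=\bar g^{(\ell-1)}+H$, where $H\succeq0$ acts on $\X_k$. A vector of law $\mathcal N(0,h)$ is a sum $X+X'$ of independent vectors with covariances $\bar g^{(\ell-1)}$ and $H$, and $\Sigma_\infty(X+X')=\Sigma_\infty(X)+\sigma'(X_0)X'$. Hence
$$C_b\one\one^\top+C_W\bar y(h)=\bar g^{(\ell)}+\chi_\ell\odot H,$$
where $\chi\odot H$ is obtained by multiplying the $(\alpha,\beta)$ block of $H$ by $\chi_{\alpha\beta}$.

The map $\psi$ in \eqref{eq:psibis} takes values in $\X_k$ and does not involve $\xi_2,\ldots,\xi_k$. The minimum of $\|\xi\|_h$ over these components depends only on the block of $h$ on $\X_0\oplus\X_1$. Therefore
$$J_\ell(g|h)=\mathcal J_\ell(g-\bar g^{(\ell)}-\chi_\ell\odot H),$$
where $\mathcal J_\ell$ is the envelope of the following infimum over families of $\widehat g^{(\ell-1)}$-spikes:
$$\Gamma\mapsto\inf\Big\{\frac12\sum_i\|\xi^i\|^2_{\widehat g^{(\ell-1)}}:\ \Gamma=\frac{C_W}{\gamma_\ell}\sum_i\psi^i(\psi^i)^\top\Big\}.$$
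The function $\mathcal J_\ell$ is finite only on positive semidefinite operators acting on $\X_k$, and it vanishes only at $0$. By induction on $\ell$, the rate function of $G_n^{(L)}$ vanishes only at $\bar g^{(L)}$, and the rate function that we are computing is
\begin{equation}\label{eq:reduced}
z\mapsto\inf\Big\{\sum_\ell\mathcal J_\ell(\Gamma_\ell)+\frac{|\zeta|^2}2:\ z=\Big(\bar V+\sum_\ell P_\ell\odot\Gamma_\ell\Big)^{1/2}\zeta\Big\}.
\end{equation}

Suppose first that the $\Gamma_\ell$ come from finitely many spikes, the $i$-th of which belongs to layer $\ell_i$. Then $\bar V+\sum_\ell P_\ell\odot\Gamma_\ell$ is the covariance of
$$z^0+\sum_i\sqrt{C_W/\gamma_{\ell_i}}\;a^i\psi^i,$$
where $z^0\sim\mathcal N(0,\bar V)$ and $a^i\sim\mathcal N(0,P_{\ell_i})$ are independent. So the least value of $|\zeta|^2$ in \eqref{eq:reduced} is the minimum of $\|z^0\|_{\bar V}^2+\sum_i\|a^i\|^2_{P_{\ell_i}}$ over all such decompositions of $z$. The expression \eqref{eq:atom} is homogeneous of degree $k+1$ in $(a,\xi)$, and its cost is homogeneous of degree $2$. Thus, if the envelopes are ignored, \eqref{eq:reduced} equals
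$$I_*(z):=\inf_{z'}\big\{\tfrac12\|z-z'\|^2_{\bar V}+\Isp(z')\big\}.$$
In general we approximate each $\Gamma_\ell$ by finite families, keeping $\zeta$ fixed. This shows that \eqref{eq:reduced} lies between the envelope of $I_*$ and $I_*$ itself.

It remains to check that $I_*$ is lower semicontinuous. Write $t_i=c_i^{(k+1)/2}$ in the definition of $\Isp$. If the $z^i$ are linearly dependent, we can move $(t_i)$ along a linear relation without changing $z$. The function $\sum_it_i^{2/(k+1)}$ is concave and nonnegative on the admissible segment or half-line, so it is minimal at an endpoint, where some $t_i$ vanishes. Hence $\dim\X_k$ terms suffice. Since $\mathcal A$ is compact, $\Isp$ has compact level sets, and so has $I_*$. This proves (ii) and (iii).

For (i), recall that $\lambda=1$ in case (I). So the conditional covariance of the jet of $Z$ leaves any given neighborhood of $\widehat g^{(L)}$ with probability at most $\exp(-cn^{1/k})$, for some $c>0$ and all large $n$. This is negligible at every speed $v=o(n^{1/k})$, and (i) follows from the contraction principle.\qed

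\subsection{Proof of Theorem \ref{th:VLD}}

Put $\rho:=\sqrt{v/n}\to\infty$ and $\mu_\ell:=\sqrt v\,\rho^{\ell-1}$, so that $t_n=\rho\mu_L^k$. All functions are evaluated at the single input, and $Z^{(\ell)}$ and $\nabla^jZ^{(\ell)}$ are arrays with one row per neuron. Using Gaussian regression in the first layer, we may write
\begin{gather*}
Z^{(1)}=\sqrt q\;\widehat b^{(1)},\qquad\nabla Z^{(1)}=Z^{(1)}\beta^\top+\widehat W^{(1)}S_1^{1/2},\\
b^{(\ell+1)}=\sqrt{C_b}\;\widehat b^{(\ell+1)},\qquad W^{(\ell+1)}=\sqrt{C_W/n_\ell}\;\widehat W^{(\ell+1)}\qquad(\ell\geq1).
\end{gather*}
Here $q>0$ and $\beta\in\R^{n_0}$ are constants, and all the entries of the arrays with a hat are independent standard Gaussian variables.

\emph{Step 1: only $O(n)$ parameters matter.} For $1\leq\ell<L$, arrange the jets of the functions $\sigma(Z_i^{(\ell)})$ as the rows of a matrix. Let $\Pi_\ell$ be the orthogonal projection on its column space. It has rank at most $\dim\X$ and depends only on the first $\ell$ layers. We replace $\widehat W^{(\ell+1)}$ by $\widehat W^{(\ell+1)}\Pi_\ell$, which changes no jet. The sum $\mathcal E$ of the squared norms of all the arrays with a hat is now stochastically dominated by a chi-square variable with $O(n)=o(v)$ degrees of freedom. Hence, for every $M>0$,
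\begin{equation}\label{eq:energy}
\PP(\mathcal E>2vM)\leq e^{-vM+o(v)}.
\end{equation}
The estimates in Steps 2 and 3 are uniform on $\{\mathcal E\leq2vM\}$.

\emph{Step 2: the leading term.} We claim that
$$|Z^{(\ell)}|+|\nabla Z^{(\ell)}|=O(\mu_\ell),\qquad|\nabla^jZ^{(\ell)}|=o(\mu_\ell^j)\quad(2\leq j\leq k).$$
This is clear for $\ell=1$. If it holds for $\ell$, then $|\sigma(Z^{(\ell)})|=O(\sqrt n+\mu_\ell)=O(\mu_\ell)$, and Fa\`a di Bruno's formula gives $|\nabla^j\sigma(Z^{(\ell)})|=O(\mu_\ell^j)$ for $j\geq1$. The claim for $\ell+1$ follows, because $|W^{(\ell+1)}|=O(\rho)$, $|b^{(\ell+1)}|=O(\sqrt v)=o(\mu_{\ell+1})$ and $\rho\mu_\ell^j=\rho^{1-j}\mu_{\ell+1}^j$.

In the $k$-th component of $\Sigma$, every term other than $\Phi_k$ contains a derivative of order at least two. Therefore
\begin{equation}\label{eq:leading}
\nabla^kZ=\sum_iW^{(L+1)}_{1i}\sigma^{(k)}(Z_i^{(L)})\,(\nabla Z_i^{(L)})^{\otimes k}+o(t_n).
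\end{equation}

\emph{Step 3: upper bound.} Let $D_\ell$ be the diagonal matrix with entries $\sigma'(Z_i^{(\ell)})$. Put $\mathcal M:=W^{(L)}D_{L-1}\cdots W^{(2)}D_1$, which is the identity if $L=1$. Then $\nabla Z^{(L)}=\mathcal M\nabla Z^{(1)}$. For every $\varepsilon>0$ we have $|t\sigma'(t)-\sigma(t)|\leq\varepsilon|t|+C_\varepsilon$, and $\sqrt n=o(\mu_\ell)$. Thus $|D_\ell Z^{(\ell)}-\sigma(Z^{(\ell)})|=o(\mu_\ell)$. By induction $\mathcal MZ^{(1)}=Z^{(L)}+o(\mu_L)$, and so
$$\nabla Z^{(L)}=Z^{(L)}\beta^\top+\mathcal M\widehat W^{(1)}S_1^{1/2}+o(\mu_L).$$
Since $\sigma^{(k)}$ vanishes at infinity, $\max_i|Z_i^{(L)}\sigma^{(k)}(Z_i^{(L)})|=o(\mu_L)$. As $k\geq2$, the Cauchy--Schwarz inequality shows that the terms of \eqref{eq:leading} containing a factor $Z_i^{(L)}\beta$ add up to $o(t_n)$. Now set
$$U_1:=\frac{\widehat W^{(1)}}{\sqrt v},\qquad U_{\ell+1}:=\frac{\widehat W^{(\ell+1)}D_\ell}{\sqrt v\,\|\sigma'\|_\infty},\qquad a_i:=\frac{\widehat W^{(L+1)}_{1i}\sigma^{(k)}(Z_i^{(L)})}{\sqrt v\,\|\sigma^{(k)}\|_\infty}.$$
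Then $\nabla^kZ/t_n=\theta_\infty\sum_ia_iw_i^{\otimes k}+o(1)$ and $|a|^2+\sum_\ell|U_\ell|^2\leq2M$. So $\nabla^kZ/t_n$ lies within $o(1)$ of $\{I_\infty\leq M\}$. This set is compact, because $|\sum_ia_iw_i^{\otimes k}|\leq C|a|\prod_\ell|U_\ell|^k$. The upper bound follows from \eqref{eq:energy}.

\emph{Step 4: lower bound.} Fix $U_1,\ldots,U_L,a$ representing a point $z$ as in \eqref{eq:Iinfty}, and a neighborhood of $z$. Let $M_\ell:=U_\ell\cdots U_1S_1^{1/2}$. We complete $M_\ell$ and $a$ by zeros. Choose real numbers $u_\ell$ with $\sigma(u_\ell)\neq0$, such that $|\sigma'(u_\ell)|$ for $\ell<L$ and $|\sigma^{(k)}(u_L)|$ are close to their suprema. Put $d_1:=1$ and $d_{\ell+1}:=d_\ell|\sigma'(u_\ell)|\sqrt{C_W/\gamma_\ell}$, and consider the events
$$\mathcal F_\ell(\varepsilon):=\Big\{\max_i|Z_i^{(\ell)}-u_\ell|\leq\varepsilon,\ |\nabla Z^{(\ell)}/\mu_\ell-d_\ell M_\ell|\leq\varepsilon\Big\}.$$
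We claim that for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, uniformly on $\mathcal F_\ell(\varepsilon')$,
\begin{equation}\label{eq:step}
\PP\big(\mathcal F_{\ell+1}(\varepsilon)\mid\text{first }\ell\text{ layers}\big)\geq\exp\big(-v|U_{\ell+1}|^2/2-o(v)\big).
\end{equation}

Conditionally on the first $\ell$ layers, the pairs $(Z_i^{(\ell+1)},\sqrt v\,\nabla Z_i^{(\ell+1)}/\mu_{\ell+1})$ are independent centered Gaussian vectors. If $\varepsilon'$ is small and $n$ is large, their covariance is as close as we wish to the block diagonal matrix with blocks
$$C_b+C_W\sigma(u_\ell)^2>0\qquad\text{and}\qquad S:=d_{\ell+1}^2M_\ell^\top M_\ell.$$
The mixed block is small because $\sigma(Z^{(\ell)})$ has bounded entries and $M_\ell$ has a fixed number of nonzero rows. So the second member of the $i$-th pair can be written as $\beta'Z_i^{(\ell+1)}+(S')^{1/2}N_i'$, with $\beta'$ bounded, $S'$ close to $S$, and $N_i'$ standard Gaussian and independent of $Z_i^{(\ell+1)}$.

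The rows of $d_{\ell+1}M_{\ell+1}=d_{\ell+1}U_{\ell+1}M_\ell$ have the form $S^{1/2}\zeta_i$, with $\sum_i|\zeta_i|^2\leq|U_{\ell+1}|^2$. We require $|Z_i^{(\ell+1)}-u_{\ell+1}|\leq\varepsilon$ and $|N_i'-\sqrt v\,\zeta_i|\leq1$ for all $i$. Since $n=o(v)$, this event has at least the probability stated in \eqref{eq:step}, and it implies $\mathcal F_{\ell+1}(\varepsilon)$ for small $\varepsilon'$ and large $n$. This proves the claim. The same argument gives $\PP(\mathcal F_1(\varepsilon))\geq\exp(-v|U_1|^2/2-o(v))$.

Finally we require $|\widehat W^{(L+1)}_{1i}-\operatorname{sign}(\sigma^{(k)}(u_L))\sqrt v\,a_i|\leq1$ for all $i$. Together with $\mathcal F_L(\varepsilon)$, this has probability at least
$$\exp\Big(-\frac v2\Big(|a|^2+\sum_\ell|U_\ell|^2\Big)-o(v)\Big).$$
By \eqref{eq:energy}, the bound survives intersection with $\{\mathcal E\leq2vM\}$ for large $M$. On this intersection, \eqref{eq:leading} places $\nabla^kZ/t_n$ in the chosen neighborhood of $z$, for suitable $u_\ell$, small $\varepsilon$ and large $n$.\qed

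\section{Explicit rate functions for a single input}\label{sec:explicit}

From now on there is one input $x$, and the $\chi_\ell$ are positive numbers. A spike with $\xi_0\neq0$ gives $0$ in \eqref{eq:atom}. If $\xi_0=0$, then $u$ is arbitrary, and the least value of $\|\xi\|_{\widehat g^{(\ell-1)}}$ for given $\xi_1$ is $\|\xi_1\|_{S_\ell}$. Hence
\begin{equation}\label{eq:Asingle}
\begin{gathered}
\mathcal A=\bigcup_{\ell=1}^L\big\{\theta_\ell\,a\,(S_\ell^{1/2}w)^{\otimes k}:\ a^2+|w|^2\leq2\big\},\\
\theta_\ell:=\|\sigma^{(k)}\|_\infty\big(C_W\chi_{\ell+1}\cdots\chi_L/\gamma_\ell\big)^{1/2}.
\end{gathered}
\end{equation}
For a unit vector $\omega\in\R^{n_0}$ we put $V_\omega:=\langle\omega^{\otimes k},V\omega^{\otimes k}\rangle$ and
$$s_\ell:=\langle\omega,S_\ell\omega\rangle,\qquad\Theta_\ell:=\theta_\ell s_\ell^{k/2},\qquad\Theta:=\max_{1\leq\ell\leq L}\Theta_\ell,\qquad\Theta_\infty:=\theta_\infty s_1^{k/2}.$$
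For an integer $d\geq1$ let
\begin{equation}\label{eq:AMGM}
\begin{aligned}
\Lambda_d(t)&:=\frac{kd+1}2\Big(\frac{|t|}{k^{kd/2}}\Big)^{\frac2{kd+1}}\\
&\phantom{:}=\min\Big\{\frac{a^2+r_1^2+\cdots+r_d^2}2:\ a(r_1\cdots r_d)^k=t\Big\}.
\end{aligned}
\end{equation}
The second expression follows from the inequality of arithmetic and geometric means, with equality exactly when $r_j^2=ka^2$ for all $j$. We use the conventions $0/0=0$ and $|y|/0=\infty$ for $y\neq0$.

\begin{proposition}\label{prop:direction}
With the speeds and normalizations of Theorem \ref{th:MD}(i), (ii), (iii) and of Theorem \ref{th:VLD}, the derivative $\partial_\omega^kZ(x)$ satisfies the LDP with the respective rate functions
$$\frac{y^2}{2V_\omega},\qquad\min_{y'}\Big\{\frac{(y-y')^2}{2V_\omega}+\Lambda_1\Big(\frac{y'}\Theta\Big)\Big\},\qquad\Lambda_1\Big(\frac y\Theta\Big),\qquad\Lambda_L\Big(\frac y{\Theta_\infty}\Big).$$
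If $\Theta>0$, the second function equals the first exactly when
$$|y|\leq y_c:=\frac{\sqrt k}{k-1}\,\big((k-1)V_\omega\big)^{\frac{k+1}{2k}}\,\Theta^{-1/k}.$$
At $y=y_c$ the minimizer $y'$ jumps from $0$ to $\frac{k-1}ky_c$.
\end{proposition}

\begin{proof}
We contract by $z\mapsto\langle z,\omega^{\otimes k}\rangle$. By \eqref{eq:Asingle} and \eqref{eq:AMGM}, the least cost of one term with value $y$ is $\Lambda_1(y/\Theta)$. Several terms do no better, since $\Lambda_1$ is subadditive. This gives the first three functions. In \eqref{eq:Iinfty} we have $|\langle z,\omega^{\otimes k}\rangle|\leq\Theta_\infty|a|\prod_\ell|U_\ell|^k$, and equality is attained by matrices with one row. This gives the fourth.

For $y,y'>0$, the choice $y'$ is strictly better than $0$ if and only if
$$y>\frac{y'}2+\frac{V_\omega\Lambda_1(y'/\Theta)}{y'}.$$
Differentiation shows that the right side has minimum $y_c$, attained only at $y'=\frac{k-1}ky_c$. Here $V_\omega>0$ by the next remark.
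\end{proof}

\begin{remark}\label{rem:nobias}
We have $s_1>0$ unless $C_b=0$ and $\omega$ is parallel to $x$. Conditioning on $X_0^{(\ell)}$ gives $s_{\ell+1}\geq\chi_\ell s_\ell$. So $\Theta>0$ implies $s_L>0$, and this implies $V_\omega>0$. Indeed, given $X_0^{(L)}$, the variable $\langle\Sigma(X^{(L)})_k,\omega^{\otimes k}\rangle$ is then a Gaussian polynomial of degree exactly $k$ whenever $\sigma^{(k)}(X_0^{(L)})\neq0$. Thus, when $s_1>0$, the rate functions above are finite and continuous, and \eqref{eq:tails} holds with
$$c_1=1/(2V_\omega),\qquad c_2=\Lambda_1(1/\Theta),\qquad c_3=\Lambda_L(1/\Theta_\infty).$$

If $s_1=0$ and $L\geq2$, then $s_2>0$. Otherwise $t\sigma'(t)$ would be a multiple of $\sigma(t)$, so $\sigma$ would be a power on each half-line, contrary to Condition \ref{cond:sigma}. Hence $\Theta=0$ only when $L=1$, $C_b=0$ and $\omega$ is parallel to $x$. In all other cases $\partial_\omega^kZ(x)/\sqrt n$ has a finite rate function at speed $n^{2/(k+1)}$. So setting $C_b=0$, as suggested in \cite{MPT}, can restore the speed $n$ only for radial derivatives of shallow networks. There Cram\'er's theorem does apply if $t^k\sigma^{(k)}(t)$ is bounded.
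\end{remark}

Suppose now that $\omega\perp x$. By induction on $\ell$, the variable $\langle\omega,X_1^{(\ell)}\rangle$ is uncorrelated with $X_0^{(\ell)}$, hence independent of it, and $s_\ell=(C_W/n_0)\chi_1\cdots\chi_{\ell-1}$. Thus
\begin{equation}\label{eq:tangent}
\Theta_\ell^2=\|\sigma^{(k)}\|_\infty^2\,\frac{C_W}{\gamma_\ell}\Big(\frac{C_W}{n_0}\,\chi_1\cdots\chi_{\ell-1}\Big)^k\chi_{\ell+1}\cdots\chi_L.
\end{equation}
In particular $\Theta$ and $\Theta_\infty$ take the same values for all unit vectors $\omega\perp x$. These values are used in the next statement.

\begin{proposition}\label{prop:Hessian}
Let $k=2$. With the speeds and normalizations of Theorem \ref{th:MD}(iii) and of Theorem \ref{th:VLD}, the restriction of $\nabla^2Z(x)$ to $x^\perp$ satisfies the LDP with the respective rate functions
$$\frac32\sum_j\Big(\frac{|\nu_j|}{2\Theta}\Big)^{2/3}\qquad\text{and}\qquad\frac{2L+1}2\sum_j\Big(\frac{|\nu_j|}{2^L\Theta_\infty}\Big)^{2/(2L+1)},$$
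where the $\nu_j$ are the eigenvalues of the argument.
\end{proposition}

\begin{proof}
Let $\|H\|_p$ be the $\ell^p$ quasi-norm of the singular values of $H$. We use Rotfel'd's inequality $\|H+H'\|_p^p\leq\|H\|_p^p+\|H'\|_p^p$ for $0<p\leq1$, and H\"older's inequality $\|H_1\cdots H_d\|_{2/d}\leq|H_1|\cdots|H_d|$; see \cite[Section IV.2]{Bhatia}. Let $\Pi$ be the orthogonal projection on $x^\perp$. Then $\Pi S_\ell\Pi=s_\ell\Pi$, so $\Pi S_\ell^{1/2}$ is $\sqrt{s_\ell}$ times a partial isometry onto $x^\perp$.

In the first range, by \eqref{eq:Asingle}, we must minimize $\sum_i\Lambda_1(t_i/\Theta)$ over all decompositions $H=\sum_it_i\omega_i\omega_i^\top$ with unit vectors $\omega_i\perp x$. By Rotfel'd's inequality with $p=2/3$, the spectral decomposition is optimal.

In the second range we must minimize $\frac12|a|^2+\frac12\sum_\ell|U_\ell|^2$ subject to
$$H=\Theta_\infty U_1^\top\cdots U_L^\top\operatorname{diag}(a)\,U_L\cdots U_1,$$
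where $U_1$ now acts on $x^\perp$. H\"older's inequality gives $\|H\|_{2/(2L+1)}\leq\Theta_\infty|a|\prod_\ell|U_\ell|^2$. By \eqref{eq:AMGM} the cost is at least
$$\Lambda_L\big(\|H\|_{2/(2L+1)}/\Theta_\infty\big)=\sum_j\Lambda_L(\nu_j/\Theta_\infty).$$
This value is attained by matrices which are diagonal in an eigenbasis of $H$. It is continuous in $H$, so taking the envelope changes nothing.
\end{proof}

\section{The neuron behind a moderate deviation}\label{sec:neuron}

We keep the notation of Section \ref{sec:explicit}, with an arbitrary unit vector $\omega$.

\begin{proposition}\label{prop:neuron}
Let $n^{1/k}\ll v_n\ll n$ and $y>0$. Assume that $\Theta>0$ and that $\Theta_\ell=\Theta$ for exactly one layer $\ell=\ell^*$. Condition on the event
$$|\partial_\omega^kZ(x)|\geq y\,v_n^{(k+1)/2}/\sqrt n.$$
Then, in probability,
$$\frac1{v_n}\max_i|\partial_\omega Z_i^{(\ell^*)}(x)|^2\to\frac{2k}{k+1}\,s_{\ell^*}\Lambda_1(y/\Theta),$$
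and the maximum of $|\partial_\omega Z_i^{(\ell)}(x)|^2/v_n$ over all the other hidden neurons, in all the layers, tends to $0$.
\end{proposition}

\begin{proof}
Let $\mathsf m_n$ list the two largest values of $|\partial_\omega Z_i^{(\ell)}(x)|/\sqrt v$ in each hidden layer. We use Remark \ref{rem:marks} with $\varphi(\xi)=\langle\omega,\xi_1\rangle$, and then Lemma \ref{lem:chain}. This gives a joint LDP, with a good rate function, for the normalized derivative and $\mathsf m_n$. Put $c:=\Lambda_1(y/\Theta)$. The conditioning event has probability $e^{-vc+o(v)}$. By goodness, it suffices to show that every point $(y',\mathsf m)$ with $|y'|\geq y$ and rate at most $c$ has the value of $\mathsf m$ given in the statement.

Since $\varphi$ involves only $\xi_1$, the reduction of Section \ref{sub:MD} still applies. So there is a sequence of finite families of terms \eqref{eq:atom}, in layers $\ell_i$ and with costs $c_i$, with the following properties: $\sum_ic_i\leq c+o(1)$, their sum evaluated at $\omega^{\otimes k}$ tends to $y'$, and the two largest values of $|\varphi(\xi^i)|$ in each layer tend to $\mathsf m$. By \eqref{eq:AMGM}, the $i$-th term contributes at most $y(\Theta_{\ell_i}/\Theta)(c_i/c)^{(k+1)/2}$ in absolute value. Hence
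$$1-o(1)\leq\sum_i\frac{\Theta_{\ell_i}}\Theta\Big(\frac{c_i}c\Big)^{\frac{k+1}2}\leq(1+o(1))\max_i\frac{\Theta_{\ell_i}}\Theta\Big(\frac{c_i}c\Big)^{\frac{k-1}2}.$$
So one term eventually lies in layer $\ell^*$ and has cost tending to $c$. The total cost of the others tends to $0$, and so do their total contribution and their values $\varphi(\xi^i)$.

Write the dominant term as in \eqref{eq:Asingle}, with $\xi_1=S_{\ell^*}^{1/2}w$ and $a^2+|w|^2\leq2c+o(1)$. Put $r:=|\varphi(\xi)|/\sqrt{s_{\ell^*}}\leq|w|$. Then $\Theta|a|r^k\geq y-o(1)$, so $(|a|,r)$ is asymptotically optimal in \eqref{eq:AMGM}. It follows that $r^2\to2kc/(k+1)$, which is the required value.
\end{proof}

\begin{remark}\label{rem:chaos}
Let $\omega\perp x$. Formula \eqref{eq:tangent} shows how the layer is selected: the gains $\chi_j$ of the earlier layers appear with power $k$, those of the later layers with power $1$, and narrow layers are favored. Suppose that the widths are equal and that the variance of $Z_1^{(1)}(x)$ is a fixed point of the variance recursion. Then all the $\chi_\ell$ have a common value $\chi$, and $\Theta_{\ell+1}/\Theta_\ell=\chi^{(k-1)/2}$. In the terminology of \cite{Poole}, the exceptional neuron lies in the first hidden layer in the ordered phase $\chi<1$, and in the last one in the chaotic phase $\chi>1$. At $\chi=1$ all the layers have the same cost.
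\end{remark}

\end{document}
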